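# Recovering Generative Classifiers from Noisy Labels: A Tied Covariance Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative classifier fitted to the hidden features of a neural network can be more robust to noisy labels than the softmax output. The main theorem of Lee et al. (2019) supports this approach. It states that the minimum covariance determinant (MCD) estimator recovers the clean class means when all covariances are isotropic and the outliers are few and widely scattered. We show that this statement fails even for Gaussian features, and we obtain its conclusion for a new estimator under much weaker assumptions. With at least three classes and an arbitrary tied covariance, the estimator is consistent for every outlier distribution shared by the classes and every unknown outlier fraction $\delta<1$. We also determine the minimax error. With $n$ samples per class in dimension $d$, class separation $\Delta$, and clean $k$-th moments at most $\sigma^k$, it has order
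$$\sigma\epsilon^{1-1/k}+\frac{\sigma^2}{\Delta}\epsilon^{1-2/k},\qquad \epsilon=\frac{\sqrt{d/n}}{1-\delta},$$
provided that this is small compared with $\sigma$ and $\delta$ is bounded away from zero. For every fixed $\delta<1$, the rate is attained in polynomial time. Finally, we extend consistency to unknown class-dependent label flips.

## 1. Introduction

Large training sets often contain incorrect labels, and deep networks trained on them lose accuracy. Their hidden features can nevertheless remain informative. The Robust Generative classifier of Lee et al. (2019) exploits this by applying linear discriminant analysis (LDA) to the features, with parameters estimated by MCD in each class.

Theorem 1 of that paper makes four assumptions:

- ($\mathcal A1$) Clean features have covariance $\sigma^2I$. Outliers have a common mean and covariance $\sigma_{\tt out}^2I$.
- ($\mathcal A2$) The classes have equal sizes and equal outlier fractions.
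- ($\mathcal A3$) $\sigma_{\tt out}>\sigma$.
- ($\mathcal A4$) The outlier fraction is below the fraction that MCD discards.

The theorem asserts that the MCD means converge to the clean means, and deduces an advantage over the sample estimator. The authors ask whether the assumptions can be relaxed.

We first observe that the assertion is false for MCD. Our key contribution is to show that exact recovery is still possible, without isotropy, equal class sizes, $\mathcal A3$ or $\mathcal A4$. The outliers need no moments, may overlap the clean samples, and may form almost all of the data.

The main idea is to compare classes. Subtracting two noisy class distributions removes the outliers, and the tied covariance then cancels from the second moment of the difference. What remains determines the *midpoint* of the two clean means, regardless of the outlier fraction. Three midpoints determine a triangle, and hence the means.

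The outliers cancel only in the population, and their sample moments can diverge. We therefore trim the difference of empirical distribution functions, both where it is near zero and where it is near its maximum. The resulting estimator is minimax optimal without knowing the noise level, the scale, the separation or the number of moments.

## 2. Related work

One line of work treats a single contaminated sample. Butler et al. (1993) and Cator & Lopuhaä (2012) show that MCD converges to a functional of the observed distribution. Under arbitrary contamination, every estimator has a worst-case error that does not vanish with $n$. It has order $\sigma\delta$ for Gaussians (Chen et al., 2018) and $\sigma\delta^{1-1/k}$ under $k$ moments (see Lugosi & Mendelson, 2021). For $\delta\ge1/2$, one can only return a list of candidates (Charikar et al., 2017; Diakonikolas et al., 2021). Consistency is possible under mean-shift contamination (Kotekal & Gao, 2025; Diakonikolas et al., 2025; 2026), where the clean law has a specified shape and the outliers are shifted copies of it. We specify the shape of neither law, and use instead the presence of several classes.

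Another line of work uses several noisy samples. It is known that symmetric noise only rescales a difference of class means (van Rooyen et al., 2015), and that ordinary LDA is typically inconsistent under label noise (Cannings et al., 2020). General methods for recovering the clean classes assume anchor points (Patrini et al., 2017) or irreducibility (Katz-Samuels et al., 2019). Milhaud et al. (2024) also exploit an unknown component shared by several samples, but require the other component of each sample to be known. We replace these conditions by the tied covariance that LDA already assumes.

Our proofs borrow soft thresholding (Donoho, 1995), aggregation of one-dimensional estimates over directions (as in Lugosi & Mendelson, 2021), norm truncation (Catoni & Giulini, 2018), and Jennrich's simultaneous diagonalization (see Leurgans et al., 1993).

## 3. Robust Inference via Differences of Classes

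In this section, we introduce the estimator and bound its error. We then show that the bound is optimal, give a polynomial-time version, and treat label flips. All proofs are in the supplementary material.

### 3.1. Generative Classifier and Midpoint Estimator

Let $x\in\mathbb R^d$ denote a hidden feature. As in the analysis of Lee et al. (2019), features are treated as independent samples. For each label $c\in\{1,\dots,C\}$, we observe $N_c\ge n$ samples from a noisy distribution $M_c$. The clean distribution of class $c$ is $P_c$, with mean $\mu_c$ and covariance $\Sigma$. Given priors $\pi_c$, LDA predicts
$$\arg\max_c\ \mu_c^\top\Sigma^{-1}x-\tfrac12\mu_c^\top\Sigma^{-1}\mu_c+\log\pi_c .$$
Norms are Euclidean for vectors and spectral for matrices.

The proof of Lee et al. (2019, Lemma 1) applies the law of large numbers to the MCD subset, although that subset is selected from the data. This step cannot be repaired.

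**Proposition 1.** *Let $M_c=(1-\delta)\mathcal N(\mu_c,\sigma^2I)+\delta\mathcal N(\mu_{\tt out},\sigma_{\tt out}^2I)$, where $0<\delta<1$ and $\mu_{\tt out}\ne\mu_c$. Suppose that the fraction of samples retained by MCD tends to a limit in $(0,1)$. Then $\liminf\|\hat\mu_c^{\tt mcd}-\mu_c\|>0$ almost surely.*

We now define our estimator. Fix a failure probability $\beta\in(0,1)$ and a $1/40$-net $V$ of the unit sphere with $|V|\le81^d$. Set
$$\tau=2\sqrt{\frac{5d+\log(4C/\beta)}{n}} .$$
Let $\widehat M_c$ be the empirical distribution of class $c$. For two classes $a,b$ and a unit vector $v$, define
$$\widehat G_v(t)=\widehat M_a(v^\top x>t)-\widehat M_b(v^\top x>t),$$
$$\widetilde G_v(t)=\operatorname{sgn}(\widehat G_v(t))\Big(\min\{|\widehat G_v(t)|,\ \|\widehat G_v\|_\infty-4\tau\}-\tau\Big)_+ .\tag{1}$$
Write $m_j(v)=\int t^j\widetilde G_v(t)\,dt$. The center of mass $m_1(v)/m_0(v)$ estimates $v^\top(\mu_a+\mu_b)/2$.

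> **Algorithm 1: Midpoint estimator.**
>
> 1. For each pair $(a,b)$, let $\hat z_{ab}$ minimize, over $y\in\mathbb R^d$,
> $$J(y)=\max_{v\in V}|m_1(v)-m_0(v)\,v^\top y|.$$
> 2. Set $\hat\mu_c=\hat z_{c,c+1}+\hat z_{c,c+2}-\hat z_{c+1,c+2}$, with indices modulo $C$.
> 3. For the pair $(1,2)$, let $\widehat\Lambda$ minimize, over symmetric matrices,
> $$H(\Lambda)=\max_{v\in V}\Big|\int(t-v^\top\hat z_{12})^2\widetilde G_v(t)\,dt-m_0(v)\,v^\top\Lambda v\Big|.$$
> 4. Return the $\hat\mu_c$ and $\widehat\Sigma=\widehat\Lambda-\frac1{12}(\hat\mu_1-\hat\mu_2)(\hat\mu_1-\hat\mu_2)^\top$.

Both minimizations are linear programs, and the only input besides the data is $\beta$.

**Theorem 1.** *Assume the following:*

- *($\mathcal B1$) There are $C\ge3$ classes with a common finite covariance $\Sigma$, and $\|\mu_a-\mu_b\|\ge\Delta>0$ for $a\neq b$.*
- *($\mathcal B2$) $M_c=(1-\delta)P_c+\delta Q$ for some $\delta\in[0,1)$ and some probability distribution $Q$.*

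*(i) With $\beta=n^{-2}$, for every $c$,*
$$\hat\mu_c\xrightarrow{\tt a.s.}\mu_c\qquad(n\to\infty).\tag{2}$$
*If the third central moment tensors of the $P_c$ are finite and equal, then also $\widehat\Sigma\to\Sigma$ almost surely.*

*(ii) Assume in addition:*

- *($\mathcal B3$) For some $k\ge2$, $\ \mathbb E_{P_c}|v^\top(x-\mu_c)|^k\le\sigma^k$ for all $c$ and all unit $v$.*

*Put $\epsilon=\tau/(1-\delta)$ and*
$$r(\epsilon)=\sigma\epsilon^{1-1/k}+\frac{\sigma^2}{\Delta}\epsilon^{1-2/k}.$$
*If $r(\epsilon)\le\sigma/100$, then with probability at least $1-\beta$,*
$$\max_c\|\hat\mu_c-\mu_c\|\le576\,r(\epsilon).\tag{3}$$
*If $k\ge3$ and the third central moments are equal, then on the same event, for an absolute constant $K$,*
$$\|\widehat\Sigma-\Sigma\|\le\frac{K\epsilon}{\Delta}\big(\sigma\epsilon^{-1/k}+\|\mu_1-\mu_2\|\big)^3.\tag{4}$$

The limit (2) also holds if each class has its own outlier law $Q_c$, provided that these laws have the same finite mean and covariance. It therefore covers the whole model $\mathcal A1$–$\mathcal A4$ with three or more distinct means.

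The second conclusion of Lee et al. (2019) follows too. It compares the margins $\phi(\widehat\Sigma)\|\hat\mu_a-\hat\mu_b\|$ and $\phi(\bar\Sigma)\|\bar\mu_a-\bar\mu_b\|$, where bars denote sample estimators and $\phi\le1$, with equality at multiples of $I$. In their isotropic model we may use $I$ in place of $\widehat\Sigma$. The ratio of margins then tends to $1/((1-\delta)\lim\phi(\bar\Sigma))\ge1$. (Their factor $(1-\delta)^2$ corresponds to squared distances.)

For Gaussian classes with any $\Sigma\succ0$, part (i) gives more. The estimated discriminant functions converge pointwise and ties have probability zero, so *the test error converges almost surely to the clean Bayes error*.

Assumption $\mathcal B2$ includes open-set noise. It also includes uniform flips of balanced classes at any rate $\rho<1-1/C$, with $Q=\frac1C\sum_cP_c$ and $\delta=C\rho/(C-1)$. For sub-Gaussian classes, taking $k\asymp\log(1/\epsilon)$ in (3) gives an error linear in $\epsilon$ up to a logarithmic factor.

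### 3.2. Optimality of the Rate and the Assumptions

Both terms of $r$ are necessary, including their dependence on $d$ and $1-\delta$.

**Theorem 2.** *Fix $C\ge3$, $k\ge2$ and $\delta_0\in(0,1)$. There is $\kappa>0$, depending only on these, with the following property. Let $d\ge2$, $\delta\in[\delta_0,1)$, $N_c=n$ and $\epsilon=\sqrt{d/n}/(1-\delta)$, and suppose that $r(\epsilon)\le\sigma$. For every estimator, even one that knows $\delta,\sigma,k,\Delta$, some model satisfying $\mathcal B1$–$\mathcal B3$ has*
$$\Pr\big(\|\hat\mu_1-\mu_1\|\ge\kappa\,r(\epsilon)\big)\ge1/4 .$$

For $k=2$, the second term of $r$ does not tend to zero. Thus the convergence (2) cannot be uniform under second moments alone. The remaining structural assumptions cannot simply be deleted either.

**Proposition 2.** *Already for $d=1$, the distributions $M_c$ need not determine the clean means if any one of the following is allowed: (a) $C=2$, even under $\mathcal A1$–$\mathcal A4$; (b) class-dependent covariances; (c) class-dependent $\delta$; (d) arbitrary class-dependent $Q$.*

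### 3.3. Polynomial-Time Algorithm

The net in Algorithm 1 has exponential size in $d$. To avoid it, we compute a short list of candidate midpoints and evaluate $J$ only along directions built from that list.

**Theorem 3.** *Assume $\mathcal B1$–$\mathcal B3$ with $\delta\le\delta_1<1$, and let $\epsilon=\sqrt{d\log(C/\beta)/n}$. There are a constant $K=K(\delta_1)$ and a randomized polynomial-time algorithm, given $\sigma,k,\delta_1,\beta$, with the following guarantee. If $r(\epsilon)\le\sigma/K$, then $\max_c\|\hat\mu_c-\mu_c\|\le Kr(\epsilon)$ with probability at least $1-\beta$.*

### 3.4. Class-Dependent Label Flips

If a label is mostly confused with one particular other label, the outliers are no longer shared. A tied covariance still suffices, even when such flips are combined with arbitrary shared outliers.

**Theorem 4.** *Assume $\mathcal B1$ with affinely independent means, and let*
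$$M_c=(1-\delta)\sum_jW_{cj}P_j+\delta Q .$$
*Here $\delta<1$, $Q$ is arbitrary, and $W$ is an invertible row-stochastic matrix with $W_{jj}>W_{cj}$ for $c\ne j$. There is a randomized estimator, using no knowledge of $\delta,Q,W$ or $\Sigma$, such that $\hat\mu_c\to\mu_c$ almost surely for all $c$.*

## 4. Conclusion

MCD leaves a bias in the class means, whereas comparing three classes with a tied covariance removes it for any shared outlier distribution. We determined the minimax error for the means and attained it in polynomial time for fixed $\delta$. We have not determined the optimal dependence on $C$, the optimal rate for $\Sigma$, or whether polynomial time permits the optimal dependence on $1-\delta$. Our analysis also does not model the dependence created by training the feature map on the same noisy sample.

# Supplementary Material

## A. Preliminaries

**Notation.** Write $\alpha=1-\delta$. Whenever $\epsilon$ is specified, put $T=\sigma\epsilon^{-1/k}$, so that $r=r(\epsilon)=\epsilon T(1+T/\Delta)$. For a pair $(a,b)$, set
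$$g=\mu_a-\mu_b,\qquad \ell=\|g\|,\qquad z=(\mu_a+\mu_b)/2 .$$

**Moments of the difference.** Let $G_v$ be the population version of $\widehat G_v$. Under $\mathcal B2$,
$$G_v(t)=\alpha\big[P_a(v^\top x>t)-P_b(v^\top x>t)\big].$$
For a polynomial $f$, Fubini's theorem gives $\int f'G_v=\alpha[\mathbb E_{P_a}f(v^\top x)-\mathbb E_{P_b}f(v^\top x)]$. The integral converges absolutely if $P_a$ and $P_b$ have moments of order $\deg f$.

Under $P_a$ and $P_b$, the variable $v^\top(x-z)$ has means $\pm v^\top g/2$ and equal variances. Hence
$$\int G_v=\alpha v^\top g,\qquad\int(t-v^\top z)\,G_v=0 .\tag{5}$$
If the third central moments are equal, taking $f(t)=(t-v^\top z)^3/3$ gives
$$\int(t-v^\top z)^2G_v=\lambda_v\int G_v,\qquad\lambda_v=v^\top\Sigma v+\frac{(v^\top g)^2}{12}.\tag{6}$$

**Effect of trimming.** An empirical distribution function of $N$ samples has uniform error above $s$ with probability at most $2e^{-2Ns^2}$ (Massart, 1990). Take $s=\tau/2$ and a union bound over classes and directions. With probability at least $1-\beta$,
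$$\|\widehat G_v-G_v\|_\infty\le\tau\quad\text{for all pairs and all }v\in V.\tag{7}$$
If each class contains exactly a fraction $\delta$ of outliers, (7) follows by treating the clean and outlying samples separately and using $\sqrt\alpha+\sqrt\delta\le\sqrt2$. The proof of Theorem 1 uses the data only through (7), so it covers that sampling scheme too.

On (7), we have $|\widetilde G_v|\le(|\widehat G_v|-\tau)_+\le|G_v|$, and $\widetilde G_v$ has the sign of $G_v$ wherever it is nonzero. Also $|\widetilde G_v-\widehat G_v|\le5\tau$. Therefore
$$|\widetilde G_v-G_v|\le\min\{6\tau,|G_v|\}.\tag{8}$$

## B. Proof of Theorem 1

We prove the limits first and the finite-sample bounds second. The two lemmas used are proved afterwards.

### B.1. Proof of the limits in part (i)

Let $V_g=\{v\in V:|v^\top g|\ge2\ell/3\}$.

**Lemma 1.** *Suppose that $|m_0(v)|\ge\alpha\ell/2$ for all $v\in V_g$. Then $\|\hat z_{ab}-z\|\le6J(z)/(\alpha\ell)$. For the pair $(1,2)$, also $\|\widehat\Lambda-\Lambda\|\le68H(\Lambda)/(\alpha\ell)$ for every symmetric $\Lambda$.*

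By the Borel–Cantelli lemma, almost surely (7) holds for all large $n$. Since $\tau\to0$, (8) and dominated convergence give $\int(1+|t|)|\widetilde G_v-G_v|\to0$. By (5), $m_0(v)\to\alpha v^\top g$ and $J(z)\to0$. Lemma 1 gives $\hat z_{ab}\to z$. Step 2 of Algorithm 1 is exact for the true midpoints, so (2) follows.

If the outlier laws differ but have the same finite mean and covariance, then (5) and $\int(1+|t|)|G_v|<\infty$ still hold. The argument is then unchanged.

For the covariance, put $e=\hat z_{12}-z$ and $\Lambda^*=\Sigma+gg^\top/12+ee^\top$. Expanding the square and using (5) and (6),
$$H(\Lambda^*)=\max_{v\in V}\Big|\int\big[(t-v^\top z)^2-\lambda_v-2(v^\top e)(t-v^\top z)\big](\widetilde G_v-G_v)\Big| .\tag{9}$$
This tends to zero by dominated convergence. With $\hat g=\hat\mu_1-\hat\mu_2$, we have
$$\widehat\Sigma-\Sigma=(\widehat\Lambda-\Lambda^*)+ee^\top+(gg^\top-\hat g\hat g^\top)/12 .\tag{10}$$
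All three terms tend to zero. ∎

### B.2. Proof of the error bounds (3) and (4)

**Lemma 2.** *Assume $\mathcal B1$–$\mathcal B3$. Let $v$ be a unit vector and let $\tau>0$ be any threshold in (1) with $\|\widehat G_v-G_v\|_\infty\le\tau$ and $\epsilon=\tau/\alpha<1/3$. Put $h=|v^\top g|/2$. Then, for integers $0\le j\le k-1$,*
$$\int|t-v^\top z|^j\,|\widetilde G_v-G_v|\le16\tau(T+h)^{j+1}.\tag{11}$$
*Moreover,*
$$\Big|\int(t-v^\top z)\,\widetilde G_v\Big|\le32\tau T(T+h).\tag{12}$$

Work on the event (7). The condition $r\le\sigma/100$ implies $T\ge\sigma$ and $\epsilon(1+T/\Delta)\le1/100$. By (5) and (11),
$$|m_0(v)-\alpha v^\top g|\le16\alpha\epsilon(T+\ell)\le0.16\,\alpha\ell .$$
Thus Lemma 1 applies. By (12), $J(z)\le32\alpha\epsilon T(T+\ell)$, and so
$$\|\hat z_{ab}-z\|\le192\,\epsilon T(1+T/\ell)\le192\,r .$$
Adding three such errors proves (3).

For (4), note that $\|e\|\le192r\le2T$ and $\lambda_v\le(T+h)^2$. Then (9) and (11) give $H(\Lambda^*)\le96\tau(T+\ell)^3$. By Lemma 1, the first term of (10) is $O(\epsilon(T+\ell)^3/\Delta)$. By (3), the other two are $O(r(T+\ell))$, and $r(T+\ell)\le\epsilon(T+\ell)^3/\Delta$. ∎

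### B.3. Proof of Lemma 1

Put $e=\hat z_{ab}-z$. By optimality, $|m_0(v)||v^\top e|\le J(\hat z_{ab})+J(z)\le2J(z)$ for all $v\in V$.

Suppose that $e\neq0$. A unit vector bisecting the smaller angle between the lines of $g$ and $e$ has absolute cosine at least $1/\sqrt2$ with both. Its nearest net point $v$ lies in $V_g$ and satisfies $|v^\top e|\ge2\|e\|/3$. This proves the first bound.

Put $E=\widehat\Lambda-\Lambda$ and $q(y)=y^\top Ey$. In the same way, $|q|\le s:=4H(\Lambda)/(\alpha\ell)$ on $V_g$. By the net property, $|q(y)|\le(s+\|E\|/20)\|y\|^2$ for every $y$ within $30^\circ$ of $u=g/\ell$.

For any unit $w$, the vectors $u\pm w/2$ lie in this cone and their squared norms sum to $5/2$. Also
$$q(w)=2\big[q(u+w/2)+q(u-w/2)-2q(u)\big].$$
Hence $\|E\|\le9(s+\|E\|/20)$, which gives $\|E\|\le17s$. ∎

### B.4. Proof of Lemma 2

Translate so that $v^\top z=0$, and exchange the classes if necessary so that $v^\top g=2h$. We omit the subscript $v$. The projected clean features are $h+\xi_a$ and $-h+\xi_b$, with $\xi_a,\xi_b$ centered. Let
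$$\zeta(s)=\alpha\big[\Pr(|\xi_a|\ge s)+\Pr(|\xi_b|\ge s)\big].$$
Since $\alpha\sigma^k=\tau T^k$, we have $\zeta(T)\le2\tau$ and
$$\int_T^\infty s^j\zeta(s)\,ds\le\alpha\sum_{c\in\{a,b\}}\mathbb E\big[|\xi_c|^{j+1}\mathbf 1\{|\xi_c|\ge T\}\big]\le2\tau T^{j+1}.$$
If $|t|=h+s$ with $s\ge T$, then $|G(t)|\le\zeta(s)$ and $|t|\le s(T+h)/T$. By (8),
$$\int_{|t|\ge h+T}|t|^j|\widetilde G-G|\le4\tau T(T+h)^j.\tag{13}$$
Again by (8), the region $|t|<h+T$ contributes at most $12\tau(T+h)^{j+1}$. This proves (11). Together with (5), it also proves (12) when $h\le T$.

Now let $h>T$, and consider the interval $S=[-h+T,\,h-T]$. For $t\in S$,
$$0\le\alpha-G(t)\le\zeta(h-|t|)\le2\tau .$$
Thus $\widehat G(t)\ge\alpha-3\tau>0$ on $S$, while $\|\widehat G\|_\infty-4\tau\le\alpha-3\tau$. The cap in (1) is therefore active throughout $S$, so $\widetilde G$ is constant there. Since $S$ is symmetric,
$$\Big|\int_St(\widetilde G-G)\Big|=\Big|\int_St(\alpha-G)\Big|\le2h\int_T^\infty\zeta\le4\tau Th .$$
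The region $h-T<|t|<h+T$ has length $4T$ and contributes at most $24\tau T(T+h)$. Adding (13) with $j=1$ and using $\int tG=0$ proves (12). ∎

## C. Proof of Theorem 2

Constants in this section depend only on $C,k,\delta_0$. It suffices to construct models satisfying $\mathcal B3$ with $K\sigma$ in place of $\sigma$, for a constant $K\ge1$. Indeed, starting from $\sigma/K$ preserves the hypothesis $r\le\sigma$ and reduces $r$ by a factor of at most $K^2$. Note that $\epsilon\le1$.

### C.1. Reduction to estimating signs

Let $m=d-1$ and $e_0=(1,0,\dots,0)$. Let $s=(s_0,\dots,s_m)$ be uniform on $\{\pm1\}^d$. Densities of $s$ below are relative to this uniform law. For $\theta\in\{0\}\times\{\pm1\}^m$, put $f_\theta(s)=\operatorname{sgn}(\theta^\top s)$, with $\operatorname{sgn}0=0$. By symmetry and Khintchine's inequalities,
$$\mathbb E[sf_\theta]=\omega\theta\ \text{ with }\ \omega\ge(2m)^{-1/2},\qquad\mathbb E|v^\top s|^k\le k^{k/2}\ \text{ for unit }v .$$
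Set $p=\epsilon\sqrt{\delta_0}/(12C)$. We will construct families of models indexed by $\theta$ with
$$\mu_c=c\Delta e_0+\rho\,\omega\theta,\qquad\chi^2(M_{c,\theta}\,\|\,M_c^0)\le2C\alpha^2p^2/\delta_0,\tag{14}$$
where $\rho>0$ and the distributions $M_c^0$ do not depend on $\theta$.

Any such family forces an error of at least $\rho/4$ with probability at least $1/4$. To see this, draw $\theta$ uniformly. Its mutual information $\mathcal I$ with the data is at most $2C^2n\alpha^2p^2/\delta_0=d/72\le m/32$.

Let $\hat\theta$ consist of the signs of the last $m$ coordinates of $\hat\mu_1$, with ties broken arbitrarily. As in Russo & Zou (2016), the Donsker–Varadhan inequality gives $\lambda\mathbb E[\hat\theta^\top\theta]\le\mathcal I+m\lambda^2/2$. With $\lambda=1/4$, we get $\mathbb E[\hat\theta^\top\theta]\le m/4$.

The expected number of wrong signs is therefore at least $3m/8$. With probability at least $1/4$ there are at least $m/8$ of them, and then $\|\hat\mu_1-\mu_1\|\ge\rho\omega\sqrt{m/8}\ge\rho/4$.

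### C.2. The case $\Delta\ge T$

Here $r\le2\epsilon T$. Let $P_c$ be the law of $c\Delta e_0+\xi$, where $\xi=0$ with probability $1-p$, and otherwise $\xi=Ts$ with $s$ of density $1+f_\theta$. The classes are translates of each other, so their covariances agree. The moment condition follows from $pT^k\le\sigma^k$.

Let $U_c$ be the law of $c\Delta e_0+Ts$ for uniform $s$, and let $Q=\frac1C\sum_cU_c$. Define $M_c^0$ by replacing $f_\theta$ with zero. Then $|M_{c,\theta}-M_c^0|\le\alpha pU_c$ and $M_c^0\ge\delta U_c/C$. Thus (14) holds with $\rho=pT$, which is at least a constant times $r$.

### C.3. The case $\Delta<T$

Here $r\le2\epsilon T^2/\Delta$. We shift all the means by a component that $Q$ conceals exactly, and restore the tied covariance by a small perturbation of the tails. Put
$$q=\frac{\delta_0}4\min\{1,(\sigma/\Delta)^k\},\qquad w=1-p-q\ge\frac12,\qquad L=\frac{pT^2}{C\Delta q}.$$
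Define the following distributions:

- $A_c$ is uniform on the points $(c\Delta/w\pm a_c)e_0$, where $a_c^2=(C^2-c^2)\Delta^2(1-w)/w^2$.
- $B_\theta$ is the law of $Ls$ under the density $1+f_\theta$. It has mean $L\omega\theta$ and second moment $L^2I$.
- $R_{c,\theta}$ is the law of $Ts$ under the density $1+(c/C)s_0f_\theta$. It has mean zero and second moment $T^2[I+(c/C)\omega(e_0\theta^\top+\theta e_0^\top)]$.
- $U$ is the law of $Ts$ for uniform $s$.

Take
$$P_c=wA_c+qB_\theta+pR_{c,\theta},\qquad Q=\frac{\alpha q}{\delta}B_{-\theta}+\Big(1-\frac{\alpha q}{\delta}\Big)U .$$

**Covariance.** The mean is $\mu_c=c\Delta e_0+y$, where $y=qL\omega\theta$. Since $pT^2/C=\Delta qL$, the cross terms in the covariance cancel. What remains is
$$\frac{1-w}{w}C^2\Delta^2e_0e_0^\top+(qL^2+pT^2)I-yy^\top,$$
which does not depend on $c$.

**Moments.** It suffices to bound directional moments about $c\Delta e_0$. We have $p\Delta^k\le pT^k\le\sigma^k$ and $q\Delta^k\le\sigma^k$.

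The support of $A_c$ is within $4C\Delta\sqrt{p+q}\le4C\Delta(p+q)^{1/k}=O(\sigma)$ of $c\Delta e_0$. The other two components contribute $O(\sigma^k+qL^k)$ to the $k$-th moment. To bound $qL^k$, observe that
$$\frac{\epsilon T^2}{\Delta}\le r\le\sigma,\qquad\frac{\epsilon T^2}{\Delta}=\frac{\sigma^kT^{2-k}}{\Delta}\le\sigma\Big(\frac\sigma\Delta\Big)^{k-1}.$$
Hence $qL=O(\sigma q^{1-1/k})$, that is, $qL^k=O(\sigma^k)$.

**Information.** The observed distribution is
$$M_{c,\theta}=\alpha wA_c+\alpha q(B_\theta+B_{-\theta})+\alpha pR_{c,\theta}+(\delta-\alpha q)U .$$
The sum $B_\theta+B_{-\theta}$ does not depend on $\theta$. Define $M_c^0$ by replacing $R_{c,\theta}$ with $U$. Then $|M_{c,\theta}-M_c^0|\le\alpha pU$ and $M_c^0\ge\delta U/2$. Thus (14) holds with $\rho=qL=pT^2/(C\Delta)$, which is again at least a constant times $r$. ∎

## D. Proof of Theorem 3

In this section, $\lesssim$ hides constants depending only on $\delta_1$. Taking $K$ large makes $\epsilon(1+T/\Delta)\le1/K$ as small as needed. Split each class into four batches of size at least $\lfloor n/4\rfloor$.

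By Step 2 of Algorithm 1, it suffices to estimate $O(C)$ midpoints with error $\lesssim r$. We use $O(C)$ events in total, and give each a failure probability of a small constant times $\beta/C$.

### D.1. Rough centers

We use the following result of Diakonikolas et al. (2021, Theorem 1). Let $\alpha_0<1/2$. Suppose that a fraction $\alpha_0$ of $\Omega(d/\alpha_0)$ points is drawn independently from a law with covariance at most $\sigma^2I$. Then a polynomial-time algorithm returns $O(1/\alpha_0)$ vectors, one of which is within $O(\sigma/\sqrt{\alpha_0})$ of the mean with high probability.

We need only a constant success probability. Apply the result with $\alpha_0=(1-\delta_1)/3$ to $O(\log(C/\beta))$ disjoint blocks of size $O(d)$ in the first batch. There are enough samples because $\epsilon$ is small.

Each class now has a list of size $O(\log(C/\beta))$ containing a point within $O(\sigma)$ of its mean. Enlarging $\sigma$ by a constant factor preserves $\mathcal B3$ and changes $r$ by a constant factor. We may therefore assume that this distance is at most $\sigma\le T$.

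### D.2. Candidate midpoints

For each pair $(p,p')$ from the lists of classes $a$ and $b$, we construct a unit vector $u$ and a point $\tilde z$. Undefined candidates are discarded. Fix one pair with $\|p-\mu_a\|\le T$ and $\|p'-\mu_b\|\le T$. We show that its candidate satisfies
$$u^\top g\ge\ell/2,\qquad\|\tilde z-z\|\lesssim r.\tag{15}$$

Write $\widehat D[f]$ for the difference of the averages of $f$ over classes $a$ and $b$ in a batch. If $f$ is independent of that batch and $\|f\|\le B$, the bounded differences inequality gives
$$\big\|\widehat D[f]-\alpha(\mathbb E_{P_a}f-\mathbb E_{P_b}f)\big\|\lesssim B\epsilon/\sqrt d .\tag{16}$$

Let $\xi$ be a centered clean feature, and let $F=\{|u^\top\xi|>T\}\cup\{\|\xi\|>T\sqrt d\}$. Minkowski's inequality gives $\mathbb E\|\xi\|^k\le(\sigma\sqrt d)^k$, so $\Pr(F)\le2\epsilon$. By Hölder's inequality, for every unit $w$,
$$\mathbb E\big[(T+|w^\top\xi|)\mathbf 1_F\big]\le4\epsilon T,\qquad\mathbb E\big[(T+|u^\top\xi|)(T+|w^\top\xi|)\mathbf 1_F\big]\le8\epsilon T^2.\tag{17}$$

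**Nearby centers: $\|p-p'\|\le6T$.** Translate so that $p=0$. Both means then have norm at most $7T$. Let $\Psi(x)=x\mathbf 1\{\|x\|\le8T\sqrt d\}$ and $\psi(t)=t\mathbf 1\{|t|\le8T\}$. Using the second batch for $y$ and the third for $y'$, set
$$y=\widehat D[\Psi],\qquad u=\frac y{\|y\|},\qquad y'=\widehat D[\psi(u^\top x)\Psi(x)],\qquad\tilde z=\frac{(I+uu^\top)^{-1}y'}{\|y\|}.$$
No clean feature is truncated outside $F$. Since the covariances are tied, (16) and (17) give
$$\|y-\alpha g\|\lesssim\epsilon T,\qquad\|y'-\alpha(gz^\top+zg^\top)u\|\lesssim\epsilon T^2 .$$
As $\epsilon T/\ell$ is small, the first bound gives $\|y\|\ge\alpha\ell/2$ and $u^\top g\ge\ell/2$. Replacing $\alpha g$ by $y$ in the second gives $\big\|y'-\|y\|(I+uu^\top)z\big\|\lesssim\epsilon T^2$. Hence $\|\tilde z-z\|\lesssim\epsilon T^2/\ell\le r$.

**Distant centers: $\|p-p'\|>6T$.** Take $u=(p-p')/\|p-p'\|$. Then $u^\top g\ge\|p-p'\|-2T\ge\ell/2$. On the second batch, set
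$$A=\{x:|u^\top(x-p)|\le2T,\ \|x-p\|\le2T\sqrt d\},\qquad\tilde\mu_a=\frac{\widehat D[x\mathbf 1_A]}{\widehat D[\mathbf 1_A]}.$$
A feature from $P_a$ lies in $A$ unless $F$ occurs.

On $A$ we have $u^\top(x-\mu_b)\ge s:=\|p-p'\|-3T$, where $s\ge\max\{3T,\ell/3\}$. Thus $P_b(A)\le(\sigma/s)^k\le\epsilon T/s$. By Hölder's inequality,
$$\|\mathbb E_{P_b}[(x-\mu_a)\mathbf 1_A]\|\le\sigma\epsilon^{1-1/k}+\ell P_b(A)\le4\epsilon T .$$
With (16) and (17), we obtain $\widehat D[\mathbf 1_A]\ge\alpha/2$ and $\|\widehat D[(x-\mu_a)\mathbf 1_A]\|\lesssim\epsilon T$. Hence $\|\tilde\mu_a-\mu_a\|\lesssim\epsilon T$. Define $\tilde\mu_b$ symmetrically and put $\tilde z=(\tilde\mu_a+\tilde\mu_b)/2$. This proves (15).

### D.3. Selection

Enumerate the candidates as $(u_i,\tilde z_i)$. If all $\tilde z_i$ coincide, return that point. Otherwise, for $\tilde z_j\ne\tilde z_i$, let $w_{ij}$ be the unit vector along $\tilde z_j-\tilde z_i$. Let $V$ consist of the normalizations of all vectors $u_i\pm w_{ij}/4$.

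The size of $V$ is polynomial in $\log(C/\beta)$, and $V$ is independent of the fourth batch. So (7) holds on that batch with $\tau$ equal to a sufficiently large constant times $\epsilon$. Form $J$ from this batch, $V$ and $\tau$, and return the candidate $\tilde z_j$ that minimizes it.

By Lemma 2, $J(z)\lesssim\ell r$ and $|m_0(v)-\alpha v^\top g|\le\alpha\ell/10$ on $V$. If candidate $i$ satisfies (15), it follows that $J(\tilde z_j)\le J(\tilde z_i)\lesssim\ell r$.

Suppose that $\tilde z_j\ne\tilde z_i$. Both normalized vectors $v\propto u_i\pm w_{ij}/4$ have $v^\top g\ge\ell/5$, and one of them has $|v^\top w_{ij}|\ge1/5$. For that vector,
$$\frac{\alpha\ell}{50}\|\tilde z_j-\tilde z_i\|\le|m_0(v)|\,|v^\top(\tilde z_j-\tilde z_i)|\le2J(\tilde z_i)\lesssim\ell r .$$
Thus $\|\tilde z_j-z\|\lesssim r$. Every step takes polynomial time. ∎

## E. Proof of Theorem 4

Write $\bar x=(1,x^\top)^\top$. Let $A$ be the matrix with columns $(1,\mu_j^\top)^\top$, which has full column rank. Both $Q$ and $\Sigma$ cancel in
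$$B_c:=\int\bar x\bar x^\top d(M_c-M_C)=A\operatorname{diag}(\lambda_c)A^\top,\qquad\lambda_{cj}=\alpha(W_{cj}-W_{Cj}).$$
These matrices can be estimated consistently. Apply (1) to the pair $(c,C)$ with $\beta=n^{-2}$, using the coordinate vectors and their normalized pairwise sums as directions. By (8) and dominated convergence, as in Section B.1, $m_0(v)$ and $2m_1(v)$ converge almost surely to the integrals of $v^\top x$ and $(v^\top x)^2$ against $M_c-M_C$. Polarization gives symmetric estimates $\widehat B_c\to B_c$.

Since $W$ is invertible and row-stochastic, $\lambda_1,\dots,\lambda_{C-1}$ form a basis of $\mathbf 1^\perp$. Draw, once for all $n$, two independent standard Gaussian linear combinations of $B_1,\dots,B_{C-1}$:
$$B=A\operatorname{diag}(\eta)A^\top,\qquad B'=A\operatorname{diag}(\eta')A^\top .$$
As $C\ge3$, any two coordinate functionals on $\mathbf 1^\perp$ are linearly independent. Almost surely, then, all $\eta_j,\eta_j'$ are nonzero and the ratios $\eta_j/\eta_j'$ are distinct. With $+$ denoting the pseudoinverse,
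$$B(B')^+=A\operatorname{diag}(\eta_j/\eta'_j)A^+ .$$
This matrix has $C$ simple nonzero eigenvalues. Its corresponding eigenvectors, scaled to have first coordinate one, are the columns of $A$.

Perform the same computation with the $\widehat B_c$. Replace $\widehat B'$ by its best rank-$C$ approximation, and keep the $C$ eigenvalues of largest modulus. The pseudoinverse is continuous at fixed rank, and simple eigenvectors are continuous. We thus recover $A$ in the limit, up to the order of its columns.

Finally, $A^+B_c(A^+)^\top=\operatorname{diag}(\lambda_c)$, with $\lambda_C=0$. For each $j$, the unique maximizer of $c\mapsto\lambda_{cj}$ is $c=j$. The plug-in version of this rule labels all columns correctly for large $n$. ∎

## F. Proofs of the propositions

### F.1. Proof of Proposition 1

Translate so that $\mu_c=0$. Write $\nu=\mu_{\tt out}$, $M=M_c$ and $Q=\mathcal N(\nu,\sigma_{\tt out}^2I)$. Let $\gamma$ be the limiting retained fraction, and let $m$ be the MCD mean.

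We use Theorem 1 of Rousseeuw & Van Driessen (1999). Take a subset with nonsingular covariance, and replace it by the same number of points with the smallest Mahalanobis distances. The determinant then decreases strictly, unless the mean and covariance are unchanged. Consequently, $m$ is the average of a subset of the prescribed size that contains all sample points inside some ellipsoid $E$ centered at $m$, and none outside it.

Open and closed ellipsoids form a VC class, and $M$ has a density and a finite mean. The uniform law of large numbers therefore applies to $\mathbf 1_E$ and $x\mathbf 1_E$. Work on the probability-one event where it holds, and suppose that $m\to0$ along a subsequence. Along it, $M(E)\to\gamma$ and $\int_E(x-m)\,dM\to0$.

The set $E_0=E-m$ is symmetric about zero. Translation of the density of $M$ is continuous in $L^1((1+\|x\|)dx)$, so $M(E_0)\to\gamma$ and $\int_{E_0}x\,dM\to0$. On the other hand, symmetry gives
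$$\int_{E_0}\nu^\top x\,dM=\delta\int_{E_0}\nu^\top x\,\tanh\!\big(\nu^\top x/\sigma_{\tt out}^2\big)\,dQ .$$
The integrand on the right is positive almost everywhere, and $Q$ and $M$ are mutually absolutely continuous. The right side is therefore bounded away from zero over all sets with $M(E_0)\ge\gamma/2$. This is a contradiction. ∎

### F.2. Proof of Proposition 2

For $0<\lambda<\delta$, the mixture $\alpha P+(1-\alpha)Q$ is unchanged by the substitution
$$P'=(1-\lambda)P+\lambda Q,\qquad\alpha'=\alpha/(1-\lambda).$$

(a) Take $P_\pm=\mathcal N(\pm1,1)$, $Q=\mathcal N(0,4)$, $\alpha=4/5$ and $\lambda=1/9$. The new classes have means $\pm8/9$, common variance $116/81<4$, and $\alpha'=9/10$. Both models satisfy $\mathcal A1$–$\mathcal A4$ with retained fraction $1/2$.

(b) Take $P_c=\mathcal N(c,1)$ and $Q=\mathcal N(0,1)$, and substitute in every class. The means become $(1-\lambda)c$.

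(c) Take $P_c=\mathcal N(c,1)$, $Q=\mathcal N(0,1/2)$ and $\alpha=1/4$. Substitute with $\lambda=1/2$ in class 1 only. Its variance remains $1$, and its mean becomes $1/2$.

(d) Take $\delta=1/2$, $P_c=\mathcal N(c,1)$ and $Q_c=\mathcal N(-c,1)$, and exchange $P_c$ with $Q_c$ in every class. ∎
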